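# A Polynomial-Size LP with Integrality Gap Below 2 for k-Cardinality Trees with Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

The k-Cardinality Tree problem asks for a cheapest subtree with exactly k edges in an edge-weighted graph. Chimani, Kandyba, Ljubić, and Mutzel proved that its directed cut and generalized subtour elimination relaxations are equally strong. Both can miss the optimum by a factor of k.

We lift these relaxations to a linear program of polynomial size whose constraints depend only on the graph and on k. For connected graphs with non-negative edge weights, its integrality gap is at most $2-10^{-37}$. This is below the factor $2+\epsilon$ of Arora and Karakostas, whose LPs depend on the weights. The degree of our polynomial is a very large constant. The result concerns the strength of LP bounds and does not improve the best approximation ratio.

Additional Key Words and Phrases: k-Cardinality tree, k-MST, directed cuts, extended formulation, integrality gap

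## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of a connected graph $G=(V,E)$ on $n$ nodes, weights $c:E\to\mathbb R_{\ge0}$, and an integer $1\le k<n$. The goal is a cheapest tree with $k$ edges, that is, with $K:=k+1$ nodes. We write OPT for its weight. The problem, also called k-MST, is NP-hard [Ravi et al. 1996].

Fischetti et al. [1994] modeled the KCT with generalized subtour elimination constraints (GSEC). Chimani et al. [2009] introduced a directed cut formulation (DCut). Their main theorem says that the two LP-relaxations are equally strong, and they also show that DCut is strictly stronger than the undirected cut formulation (UCut). Simonetti et al. [2013] later added further valid inequalities.

Quantitative guarantees have come from approximation algorithms. Garg [1996] obtained the factor 3 from an undirected cut LP combined with a distance bound. Arora and Karakostas [2006] reached $2+\epsilon$ by guessing some nodes of the optimum and discarding all nodes far from them, so their LPs depend on the weights. This is the best published LP-relative guarantee that we know of. The ratios 2 of Garg [2005] and 1.94281 of Gholami et al. [2026], who also sketch 1.93135, are measured against the integer optimum. Directed cuts are known to have a gap below 2 for Steiner trees [Byrka et al. 2024; Paschmanns and Traub 2026] and Steiner forests [Lu and An 2026]. In those problems the nodes to be connected are prescribed, whereas a relaxation of the KCT selects them fractionally.

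In this paper we construct a formulation SORT that is strictly stronger than GSEC and DCut, has polynomial size, and satisfies
$$\mathrm{OPT}\le(2-10^{-37})\cdot\mathrm{LP}$$
for all non-negative weights (Theorem 5.1). As with GSEC and DCut, one polytope serves all weight functions. This requirement matters, since otherwise one could add the lower bound of an approximation algorithm as a constraint.

Section 2 defines SORT by means of a sorting network. Section 3 shows that directed cuts beat the factor 2 even when nodes are selected fractionally. Section 4 preserves part of this gain while meeting the cardinality requirement. Section 5 derives the main theorem and compares the formulations. Borrowed techniques are credited where they are used.

## 2. SORTING NETWORK APPROACH

### 2.1 The Base Relaxation

For a vector $f$ and an index set $B$, let $f(B):=\sum_{b\in B}f_b$. The GSEC polytope $\mathcal P_G$ consists of all $(z,y)\in[0,1]^{E\cup V}$ with
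$$z(E)=k,\qquad y(V)=K,\qquad z(E(S))\le y(S\setminus\{v\})\quad\forall v\in S\subseteq V.\tag{1}$$
By Chimani et al. [2009, Theorems 3.1 and 3.3], $\mathcal P_G$ is the projection of the DCut polytope $\mathcal P_D$, and also of a polynomial-size multi-commodity flow formulation.

Let $x\ge0$ be a vector on both orientations of the edges, and let $c(x):=\sum_{\{i,j\}\in E}c_{ij}(x_{ij}+x_{ji})$. For $r\in V$ and $y\in[0,1]^V$, call $(x,y)$ *$r$-feasible* if
$$x(\delta^-(S))\ge y_v\qquad\forall v\in S\subseteq V\setminus\{r\},$$
where $\delta^-(S)$ is the set of arcs entering $S$. Equivalently, for each $v\ne r$ the capacities $x$ admit an $r$–$v$ flow of value $y_v$. Such flows survive subdivisions and contractions. The next lemma is a rooted form of the orientation argument of Chimani et al.

**LEMMA 2.1.** *If $(z,y)\in\mathcal P_G$ and $y_r=1$, there is an $r$-feasible $(x,y)$ with $c(x)=c\cdot z$.*

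PROOF. We distribute each $z_e$ between the ends of $e$ so that $r$ receives 0 and every other $v$ receives $y_v$. The supply-demand theorem allows this, since (1) gives $z(E(S))\le y(S\setminus\{r\})$ for all $S$, with equality for $S=V$. Let $x_{ij}$ be the share of $\{i,j\}$ given to $j$. For $v\in S\not\ni r$ we get $x(\delta^-(S))=y(S)-z(E(S))\ge y_v$. □

### 2.2 The Lifted LP

A sorting network has an input wire for each $v\in V$ and output wires $o_1,\dots,o_n$. Each comparator consumes two wires $a,b$ and produces two wires $a\vee b$ and $a\wedge b$. If $j$ inputs carry 1, then exactly the outputs $o_1,\dots,o_j$ carry 1. We fix a network of depth $O(\log n)$ [Ajtai et al. 1983].

A *route* is a non-empty sequence of wires in which each step leads from an input of a comparator to one of its outputs. There are $n^{O(1)}$ routes.

Let $Q\subseteq[0,1]^{E\cup V}$ be a non-empty polytope on which $y(V)=K$. For $q=\mu p$ with $p\in Q$ and $\mu\ge0$, let $|q|:=\mu$. This is a linear function on $\operatorname{cone}(Q)$. We define $\mathcal S(Q)$ as the set of $p\in Q$ for which there are vectors $q_\omega\in\operatorname{cone}(Q)$, one for each route $\omega$, such that:

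- **(S1)** $q_{o_j}=p$ for $j\le K$.
- **(S2)** If $\omega$ starts with $a\vee b$, then $q_\omega=q_{a\omega}+q_{b\omega}$. If it starts with $a\wedge b$, then $q_\omega=q_{a\omega}=q_{b\omega}$.
- **(S3)** Let $\omega$ end with an input of a comparator, and let $\omega',\omega''$ be its two extensions. If this input is $a$, then $|q_{\omega'}|,|q_{\omega''}|\le|q_\omega|$. If it is $b$, then $|q_{\omega'}|+|q_{\omega''}|\le|q_\omega|$.
- **(S4)** For each input wire $v$, we have $|q_v|=y_v(p)$, and $y_v(q_\omega)=|q_\omega|$ for all $\omega$ starting with $v$.

Sorting networks were used for extended formulations by Goemans [2015]. Condition (S2) is the formula-based lifting of Fiorini et al. [2021]; see also Bazzi et al. [2017]. We couple the outputs through (S3), which yields the upper bound in Lemma 2.3.

Put $\mathcal P_0:=\mathcal P_G$ and $\mathcal P_{t+1}:=\mathcal S(\mathcal P_t)$. Homogenizing a formulation of $Q$ gives one of $\operatorname{cone}(Q)$. Hence $\mathcal P_t$ has an explicit extended formulation of size $n^{O(t+1)}$ that does not involve $c$. SORT is $\mathcal P_t$ for the constant $t$ of Theorem 5.1.

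**LEMMA 2.2.** *Every $p\in Q$ with integral $y$ lies in $\mathcal S(Q)$.*

PROOF. Feed $y$ into the network. Set $q_\omega=p$ if all wires of $\omega$ carry 1 and, at each step of $\omega$ from $b$ to $a\vee b$, the wire $a$ carries 0. Otherwise set $q_\omega=0$. Then (S1) and (S4) are immediate, and (S2) and (S3) hold for each of the four input patterns of a comparator. □

**LEMMA 2.3.** *Let $p\in\mathcal S(Q)$ and $A\subseteq V$ with $|A|<K$. Then $p$ is a convex combination $\sum_{v\notin A}\mu_vp^v$, with zero terms omitted, where*
$$p^v\in Q,\qquad y_v(p^v)=1,\qquad \mu_v\le\frac{y_v(p)}{K-|A|}.$$

PROOF. Feed the incidence vector of $A$ into the network. Call a route *admissible* if all its wires carry 0 and it steps from $a$ to $a\wedge b$ only when $b$ carries 1.

An admissible route starting with $a\vee b$ has two admissible backward extensions. One starting with $a\wedge b$ has exactly one. By (S1) and (S2), for each $j$ with $|A|<j\le K$, the point $p$ is the sum of $q_\omega$ over the admissible routes from the inputs to $o_j$. These routes start outside $A$. Average over $j$ and collect the terms by their first wire.

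An admissible route ending with $a$ has at most one admissible forward extension. By (S3) and (S4), the values $|q_\omega|$ of all admissible routes from $v$ to the outputs therefore sum to at most $y_v(p)$. This bounds $\mu_v$, and (S4) gives $y_v(p^v)=1$. □

## 3. DIRECTED CUTS AND NODE PRIZES

For the rest of the paper, fix
$$\varepsilon:=10^{-11},\qquad \kappa:=\varepsilon^3/1000=10^{-36},\qquad\eta:=\kappa/100.$$
Let $\operatorname{St}(X)$ be the least weight of a tree containing the node set $X$. Given values $u_S\ge0$ for node sets $S$, the *load* of an edge is the sum of $u_S$ over the sets containing exactly one of its ends. An edge is *tight* if its load equals its weight. If no load exceeds the weight, every $r$-feasible pair satisfies
$$c(x)\ge\sum_{S\not\ni r}u_S\,x(\delta^-(S))\ge\sum_{S\not\ni r}u_S\max_{v\in S}y_v.\tag{2}$$

**THEOREM 3.1.** *Let $(x,y)$ be $r$-feasible. Let $\pi\in\mathbb R^V_{\ge0}$ satisfy $2\pi(V(T))\le c(T)$ for every tree $T$ containing $r$. Then $c(x)\ge(1+\varepsilon)\,\pi\cdot y$.*

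With $\varepsilon=0$ this follows from Goemans and Williamson [1995]. The proof takes up the rest of this section. Suppose that $c(x)<(1+\varepsilon)\pi\cdot y$. By slightly raising $c$ and $x$ and lowering $y$, we may assume that $c>0$ and that $x,y$ are rational.

### 3.1 Growing Components

We use the growth process of Goemans and Williamson with additional joins. The joins, their bonus, and their retrospective accounting follow Gholami et al. [2026], who build on Gupta and Traub [2026].

The process keeps a partition of $V$ into *components*, initially singletons. Node $v$ brings funds $\pi_v$. A component is *active* if its *balance* of unspent funds is positive. Each active component $S$ raises $u_S$ at unit rate and pays for this from its balance. A tight edge between two components merges them.

A node is *alive* as long as its component has always been active, disregarding event times. Rank the nodes by non-increasing $y$. The *representative* of an active component is its first alive node. The *label* $h_v$ is the time that $v$ has spent as a representative so far. A node that loses this role never regains it, so it holds the role exactly during $(0,h_v)$.

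Initially all nodes are unmarked. Whenever a non-empty set $X$ of unmarked nodes with positive labels satisfies
$$\operatorname{St}(X)\le\beta_X:=\tfrac32h(X)-2\max_{v\in X}h_v,$$
we *join* $X$. If this happens at time $t$, then $X$ has a node of label $t$, since otherwise it would have qualified earlier. The first such node in the ranking is the *head* of $X$. We merge all components meeting $X$, add a bonus of $h(X)/4$ to the balance, and mark all nodes of $X$ except the head.

It follows that every active component has an alive node and that the labels of marked nodes stay fixed. Each join marks a node, so the process ends, with all balances zero. With $\beta_X$ evaluated at the time of the join, every component $S$ always satisfies
$$2\pi(S)=2\sum_{v\in S\text{ unmarked}}h_v+\sum_{X\subseteq S\text{ joined}}\beta_X+2\operatorname{balance}(S).\tag{3}$$

**LEMMA 3.2.** *No set with $u_S>0$ contains $r$, and $\operatorname{dist}(r,v)\ge2h_v$ for all $v$.*

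PROOF. Stop the process at a non-event time $t>0$. Let $S$ be active and $p\in S$. We find a tree $T\ni p$ with $c(T)\le2\pi(V(T))-t$, and with $c(T)\le2\pi(V(T))-2t$ if $p$ represents $S$. Both claims then follow from the hypothesis on $\pi$.

Contract every joined set in $S$. Scan the edges that caused merges in $S$ chronologically, keeping those that close no cycle. This gives a spanning tree $\mathcal T$ of the contracted $S$.

For a non-event time $s<t$, take the components at time $s$ inside $S$ and repeatedly unite those that meet a common set joined by time $t$. Call the resulting sets *groups*. Each group is connected in $\mathcal T$, and each edge of $\mathcal T$ inside a group lies inside one of its components. Groups only coalesce as $s$ increases.

A group is *idle* if none of its components is active at time $s$. An idle group meets no set joined after $s$, because the head of such a set is active at $s$. So it is a single component whose labels and marks no longer change, and it satisfies (3) with balance zero. In particular, the idle groups of all times form a laminar family.

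Choose a minimal $F\subseteq S$ that contains $p$, is connected in $\mathcal T$, and has a union of idle groups as its complement in $S$. Subtracting the identities (3) gives
$$2\pi(F)\ge2\sum_{v\in F\text{ unmarked}}h_v+\sum_{X\subseteq F\text{ joined}}\beta_X.\tag{4}$$

Let $m_s$ count the non-idle groups at time $s$ that meet $F$. The representative of $S$ lies in no idle group, so $m_s\ge1$. Every non-idle group contains an unmarked node $v$ with $h_v>s$: start at a representative and pass to the head as long as the current node is marked. An idle group containing $v$ belongs to a time after $s$, and so contains the entire group. Hence $v\in F$ whenever the group meets $F$. Thus $\int_0^tm_s\,ds$ is at most the sum of the unmarked labels in $F$.

Contract the groups of time $s$ in $\mathcal T[F]$. By minimality, an idle leaf must contain $p$. The degrees of the non-idle groups therefore sum to at most $2m_s-1$, and to at most $2m_s-2$ if $p$ represents $S$. This sum bounds the rate at which the edges of $\mathcal T[F]$ gain load. These edges are tight, so we may integrate over $s$ to bound their weight. Adding optimal trees for the joined sets in $F$ and applying (4) gives $T$. □

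From now on, labels and marks are the final ones. The funds of $v$ are spent while $v$ is alive, so $h\cdot y\ge\pi\cdot y$. The bonus of $X$ is spent on supersets of $X$, so (2) gives
$$c(x)\ge\pi\cdot y+\tfrac14\sum_{v\text{ marked}}h_vy_v.$$
Let $U$ be the set of unmarked nodes with $h_vy_v>0$. We obtain $\sum_{v\in U}h_vy_v\ge(1-4\varepsilon)\pi\cdot y>0$, and hence
$$c(x)\le(1+6\varepsilon)\sum_{v\in U}h_vy_v.\tag{5}$$
Since no further join is possible,
$$\operatorname{St}(X)\ge\tfrac32h(X)-2\max_{v\in X}h_v\qquad\forall\,\emptyset\ne X\subseteq U.\tag{6}$$

### 3.2 Straightening the Flow Paths

Let $M$ be a common denominator of $x$ and $y$. Form a network $\Gamma$ with $Mx_a$ directed segments of length $c_a$ for every arc $a$. Distances in $\Gamma$ ignore directions, and $|\cdot|$ now denotes length.

For each $v\in U$, Menger's theorem gives $My_v$ directed $r$–$v$ paths that share no segment. Index all these paths by $i$. Let $v(i)$ be the end of path $i$, and put $h_i:=h_{v(i)}$ and $\Lambda:=\sum_ih_i$. By (5), $|\Gamma|\le(1+6\varepsilon)\Lambda$.

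On each segment, reserve disjoint intervals of length $u_S$ for the sets $S$ that it crosses. First come the sets it leaves, from inner to outer, and then the sets it enters, from outer to inner. Let $f_S$ equal $u_S$ on the nodes of $S$ and 0 on the other nodes. Extend it continuously to $\Gamma$, with slope $\pm1$ on the intervals of $S$ and slope 0 elsewhere.

An interior point $p$ of an interval entering $S$ has *level* $(S,f_S(p))$. Let $Z$ be the set of points without a level. By (2), the points with a level have total length at least $\Lambda$, so
$$|Z|\le6\varepsilon\Lambda.\tag{7}$$
The function $\psi:=\sum_Sf_S$ is 1-Lipschitz. Outside $Z$, it increases at unit rate in the direction of the segments.

By Lemma 3.2, path $i$ has a last point $s_i$ at distance $1.2h_i$ from $v(i)$. Let $Q_i$ be its part from $s_i$ onwards. A *variant* of $Q_i$ is a walk $C$ from $s_i$ to $v(i)$ made of forward subpaths of $Q_i$, called *kept* parts, and arbitrary paths in $\Gamma$, called *jumps*. Its *error* measure $\sigma$ is length, restricted to the jumps and the kept points in $Z$. Every variant satisfies
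$$1.2h_i-2\sigma(C)\le|C|-2\sigma(C)\le\psi(v(i))-\psi(s_i)\le1.2h_i.\tag{8}$$

Many paths may use the same part of $Z$. We handle this by adapting the discounting argument of Lu and An [2026, Lemma 4.1].

**LEMMA 3.3.** *There are variants $C_i$ whose errors $\sigma_i:=\sigma(C_i)$ sum to at most $\Lambda/1000$.*

PROOF. Order $U$ by label, breaking ties arbitrarily. For $w\in U$, let $B_w$ be the closed ball of radius $1.3h_w$ around $w$. Suppose a walk $C$ meets the balls of a set $X\subseteq U$ with labels at most $b$. Then $\operatorname{St}(X)\le|C|+1.3h(X)$, and (6) gives
$$h(X)\le5|C|+10b.\tag{9}$$

A *chain below $v$* is a sequence $w_1>\dots>w_l$ of nodes smaller than $v$ with $B_{w_1}\supseteq\dots\supseteq B_{w_l}$. Let $d_v(p)\ge0$ be the greatest length of such a chain whose balls contain $p$. Put $\theta:=10^{-5}$ and $\varphi_v:=(1+\theta)^{-d_v}$.

Fix a point $p$, and let $v_1<v_2<\cdots$ be the nodes $v\in U$ within distance $1.2h_v$ of $p$. By (9), $\sum_{j\le m}h_{v_j}\le10h_{v_m}$. Each of these partial sums is therefore at most $0.9$ times the next one, and
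$$h_{v_{m-60}}\le10\cdot0.9^{60}h_{v_m}\le h_{v_m}/25.$$
This implies $B_{v_{m-60}}\subseteq B_{v_m}$. Hence $d_{v_m}(p)\ge\lceil(m-1)/60\rceil$ and $\sum_m\varphi_{v_m}(p)\le61/\theta$. Paths with the same end share no segment, so (7) yields
$$\sum_i\int_{Q_i\cap Z}\varphi_{v(i)}\le366\,\varepsilon\Lambda/\theta.\tag{10}$$

For $v=v(i)$, choose the variant $C_i$ that minimizes $\int\varphi_v\,d\sigma$. After finitely many subdivisions, this is a shortest path problem. For $w<v$, let $l(w)$ be the greatest length of a chain below $v$ that ends in $w$. On $B_w$ we have $\varphi_v\le(1+\theta)^{-l(w)}$. The part of $C_i$ between its first and last point in $B_w$ could be replaced by a jump through $w$. Therefore
$$\int_{C_i\cap B_w}\varphi_v\,d\sigma\le2.6\,h_w(1+\theta)^{-l(w)}.$$
The $l$-th node $w$ of a chain has $l(w)\ge l$, so
$$1-\varphi_v(p)=\theta\varphi_v(p)\sum_{l=1}^{d_v(p)}(1+\theta)^{l-1}\le\theta\varphi_v(p)\sum_{w<v:\ p\in B_w}(1+\theta)^{l(w)}.$$
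Integrate this against $\sigma$ on $C_i$, and use optimality, (9), and (8):
$$\sigma_i\le\int_{Q_i\cap Z}\varphi_v+2.6\,\theta\,(5|C_i|+10h_i)\le\int_{Q_i\cap Z}\varphi_v+2.6\,\theta\,(16h_i+10\sigma_i).$$
By (10), $(1-26\theta)\sum_i\sigma_i\le(3.66+4.16)\cdot10^{-4}\Lambda$, which proves the lemma. □

### 3.3 Bundling the Paths

We now assemble the walks $C_i$ into connected networks that contradict (6). Lu and An also match path copies at common points. Here we must ensure that no network receives two paths with the same end.

For $v\in U$, let $g_v:=\sum_{S\ni v}(u_S-f_S)$. This function is 1-Lipschitz, vanishes at $v$, and is at least $\psi(v)-\psi$. By the order of the intervals, $f_S(p)>0$ forces $f_{S'}(p)=u_{S'}$ for all grown sets $S'\supsetneq S$. So, among points whose level belongs to a set containing $v$, the level and the value of $g_v$ determine each other. Call this value the *$v$-height* of the level.

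The $v$-heights below $h_v$ belong to the sets represented by $v$. All other nodes of such a set have labels smaller than $h_v$.

Let $v=v(i)$. By (8), $g_v$ falls along $C_i$ from at least $1.2h_i-2\sigma_i$ to 0. On kept parts it decreases only at points whose level has a $v$-height. Its values on jumps have measure at most $\sigma_i$. Hence, for all $t\in(0,1.2h_i)$ outside a set of measure at most $3\sigma_i$, the walk $C_i$ has a kept point whose level has $v$-height $t$. Let $p_i(t)$ be the first one. Different paths ending in $v$ give different points.

PROOF OF THEOREM 3.1. We partition the paths into *bundles*, and each bundle *owns* some points of its walks. Process the nodes $v\in U$ in decreasing order. Draw $t_v$ uniformly from $(h_v,1.2h_v)$, and treat all paths $i$ ending in $v$ simultaneously:

- If $p_i(t_v)$ is defined and already owned, then $i$ enters the owning bundle. That bundle acquires the points $p_i(t)$ with $t<h_v$.
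- Otherwise $i$ *founds* a new bundle, which acquires all unowned points $p_i(t)$ with $t<1.2h_v$.

Before $v$ is processed, no point of $v$-height below $h_v$ is owned, because the corresponding sets contain no larger node.

By induction, a bundle owns at most one point of each level and has at most one path to each node. Indeed, the points $p_i(t_v)$ are distinct and have the same level, so their owners are distinct. Moreover, an entering path contributes only levels of which no point was owned before.

The walks of a bundle form a connected network, and the founder has the largest label. Let $H$ be the sum of $h_i$ over all founders. Summing (6) over the bundles and using (8) gives $1.2\Lambda+2\sum_i\sigma_i\ge1.5\Lambda-2H$. Thus in every outcome
$$H\ge0.149\Lambda.\tag{11}$$

Let $a_i$ be the fraction of $t\in(h_i,1.2h_i)$ for which $p_i(t)$ is defined and unowned just before $v(i)$ is processed. Given the history, $i$ becomes a founder with probability between $a_i$ and $a_i+15\sigma_i/h_i$. Every path acquires length at least $h_i-3\sigma_i$ below height $h_i$, and a founder acquires a further $0.2a_ih_i$. No point is acquired twice, so
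$$0.2\;\mathbb E\sum_ih_ia_i^2\le|\Gamma|-\Lambda+3\sum_i\sigma_i\le(6\varepsilon+0.003)\Lambda.$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_ih_ia_i\le0.123\Lambda$. Hence $\mathbb EH\le0.123\Lambda+0.015\Lambda$, contradicting (11). □

## 4. MEETING THE CARDINALITY REQUIREMENT

### 4.1 Graphs of Small Radius

**THEOREM 4.1.** *Let $(x,y)$ be $r$-feasible with $c(x)\le C$, where $C>0$, and let every node be within distance $\kappa^2C$ of $r$. Let $N\subseteq V$, and let $K\le y(N)$ be an integer. Then some tree of weight at most $(2-\kappa)C$ contains $r$ and at least $K$ nodes of $N$.*

Interpolating between primal-dual trees goes back to Garg [1996]. Gholami et al. [2026] combine this with buying small trees, and we use their ideas of exchanging one edge at a time and of ordering purchases by net gain. Theorem 3.1 lets us find suitable purchases at every price, relative to the LP value.

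Scale to $C=1$. If $r\in N$, remove it from $N$ and decrease $K$ by one. We may assume $K\ge1$. A *piece* is a tree of weight at most $3\kappa$ that contains $r$.

**LEMMA 4.2.** *The nodes of any tree $T\ni r$ can be covered by pieces of total weight at most $(1+\kappa)c(T)$.*

PROOF. Root $T$ at $r$ and subdivide its edges to weight at most $\kappa/4$. While the remaining weight is at least $\kappa$, take a lowest node whose subtree weighs at least $\kappa$. Cut off some of its branches, of total weight in $[\kappa,2.25\kappa]$. This happens at most $c(T)/\kappa$ times, and the remainder contains $r$. Discard incomplete edges from all parts. Link each cut-off part that has an original node to $r$, at cost at most $\kappa^2$. □

For a *price* $\lambda\ge0$, we run a growth process without joins. Nodes of $N$ have funds $\lambda$, the root has unlimited funds, and all other nodes have none. The components are the connected components of the tight edges, and we stop when $V$ is connected. This happens by time $\kappa^2$, since a shortest $r$–$v$ path gains load at rate at least 1 until $v$ is in the root component. Let $u=u(\lambda)$ be the result and $\mathcal L:=\{S:u_S>0\}$.

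**LEMMA 4.3.** *The vector $u(\lambda)$ is continuous in $\lambda$.*

PROOF. A run consists of boundedly many phases, each with a fixed family of active sets. Let $\lambda_j\to\lambda$, and consider any subsequence along which the families are the same and the durations converge. It suffices to show that the limit is the run at $\lambda$.

Consider a phase of positive limit duration, at any moment before its end. Its sets are connected by tight edges. No tight edge leaves them and their balances are positive, because loads and balances are still feasible at the end of the phase. The remaining nodes have total balance zero. So these sets are exactly the active components that the rule prescribes. After the last phase, the tight edges connect $V$. □

For a node set $X\ni r$, define
$$\ell(X):=\sum_{S\cap X=\emptyset}u_S-\lambda(|N|-K).$$
A *purchase* $\mathcal X$ is a set of pieces. Its *bill* $b(\mathcal X)$ is their total weight, and its node set $X$ consists of $r$ and their nodes. Put $\Phi(\mathcal X):=b(\mathcal X)+2\ell(X)$. A purchase is *good* if $\Phi<2-10\kappa$. It is *basic* if it is good and $b\le\varepsilon^2/20$.

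**LEMMA 4.4.** *At every price a basic purchase exists. Any two basic purchases are linked by a sequence of good purchases in which each step adds or removes one piece.*

PROOF. Fix $X\ni r$, and let $p_v\le\lambda$ be the funds of $v$ spent on sets disjoint from $X$. Since $\sum_{v\in N}p_v(1-y_v)\le\lambda(|N|-K)$, inequality (2) gives $\ell(X)\le p\cdot y\le1$.

Suppose $\ell(X)>1-\varepsilon/2$. Then $\pi:=(1-\varepsilon/3)p$ violates the conclusion of Theorem 3.1. Hence some tree $T\ni r$ has $c(T)<(2-2\varepsilon/3)p(V(T))$. By Lemma 4.2, some piece $P$ satisfies
$$c(P)<(2-\varepsilon/2)\,p(V(P))\le(2-\varepsilon/2)\bigl(\ell(X)-\ell(X\cup V(P))\bigr).$$
Adding $P$ enlarges $X$ and lowers $\Phi$ by at least $\varepsilon c(P)/4$.

Start from any purchase, with bill $b$, and fix $\beta>0$. Add such pieces until their weight reaches $\beta$ or $\ell\le1-\varepsilon/2$. The result has bill at most $b+\beta+3\kappa$ and
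$$\Phi\le2+b+\max\{-\varepsilon\beta/4,\ \beta+3\kappa-\varepsilon\}.$$
The empty purchase and $\beta=\varepsilon^2/24$ give a basic purchase. The union of two basic purchases and $\beta=\varepsilon/2$ give a good purchase that contains both.

It remains to link good purchases $\mathcal X\subseteq\mathcal X'$. Assign each set that meets $X'$ but not $X$ to one new piece that meets it. The net cost of a new piece is its weight minus twice the sum of the values $u_S$ assigned to it. The net costs sum to $\Phi(\mathcal X')-\Phi(\mathcal X)$, and each partial sum bounds the corresponding change of $\Phi$ from above. Adding the pieces by increasing net cost therefore keeps $\Phi$ at most $\max\{\Phi(\mathcal X),\Phi(\mathcal X')\}$. □

Next we associate trees with a node set $X\ni r$. A spanning tree $\mathcal T$ of $G/X$ is *valid* if its edges are tight and, for every $S\in\mathcal L$, its edges inside $S$ connect the image of $S$.

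Valid trees exist: process $\mathcal L\cup\{V\}$ by increasing size, and add tight edges inside each set while avoiding cycles. This works because the images of disjoint sets share at most one node. Consequently, the valid trees are exactly the spanning trees of tight edges that maximize $\sum_{e\in\mathcal T}|\{S\in\mathcal L:e\subseteq S\}|$. The exchange properties of optimal spanning trees give:

- **(E1)** Any two valid trees are linked by single edge exchanges through valid trees.
- **(E2)** If $\mathcal T$ is valid for $X$ and $v\notin X$, then deleting a suitable edge of its $X$–$v$ path gives a valid tree for $X\cup\{v\}$.

On sets $P\subseteq V\setminus\{r\}$, the function $\lambda|P\cap N|-\sum_{S\subseteq P}u_S$ is non-negative and submodular. Call $P$ *paid* if it vanishes there. Unions of paid sets are paid.

A node set $F\supseteq X$ is *closed* if it is connected in $\mathcal T$ and $V\setminus F$ is paid. Intersections of closed sets are closed, so each $Y\subseteq V$ lies in a smallest closed set $F(Y)$.

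**LEMMA 4.5.** *For valid $\mathcal T$ and $F=F(Y)$,*
$$c(\mathcal T[F])\le2\ell(X)+2\lambda(|F\cap N|-K)+|Y|\kappa^2.$$

PROOF. At a non-event time, partition $V$ into the maximal sets grown so far and the remaining singletons. Each part is active or paid. Unite the parts meeting $X$ into a root part, and contract all parts in $\mathcal T[F]$. By validity this gives a tree, which contains every edge of $\mathcal T[F]$ that is gaining load.

By minimality, an inactive leaf other than the root part meets $Y$. Suppose $m$ active parts meet $F$ and avoid $X$. Their degrees and that of the root part then sum to at most $2m+|Y|$. Integrating over time gives
$$c(\mathcal T[F])\le2\sum_{S\cap X=\emptyset}u_S-2\sum_{S\cap F=\emptyset}u_S+|Y|\kappa^2.$$
The second sum equals $\lambda|N\setminus F|$, since $V\setminus F$ is paid. □

PROOF OF THEOREM 4.1. Assume that no such tree exists. Call $X$ *cheap* if $\operatorname{St}(X)+2\ell(X)\le2-7\kappa$. For cheap $X$ and $|Y|\le4$, the set $F=F(Y)$ satisfies
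$$\operatorname{St}(X)+c(\mathcal T[F])\le2-7\kappa+4\kappa^2+2\lambda(|F\cap N|-K).\tag{12}$$
The *type* of $F$ is *small* if $|F\cap N|<K$, and *large* otherwise. We show in four steps that the type never changes.

*Nested sets.* Let $F\subseteq F'$ be closed and satisfy (12) for the same $\lambda$, $X$, and $\mathcal T$. Suppose $F$ is small and $F'$ is large. Put
$$\alpha:=\frac{K-|F\cap N|}{|(F'\setminus F)\cap N|},\qquad D:=c(\mathcal T[F'])-c(\mathcal T[F]).$$
A convex combination of the two inequalities (12) gives $\operatorname{St}(X)+c(\mathcal T[F])+\alpha D\le2-7\kappa+4\kappa^2$.

Contract $F$ into the root and apply Lemma 4.2 to the rest of $\mathcal T[F']$. Assign each node of $(F'\setminus F)\cap N$ to one piece that contains it. Take pieces by increasing weight per assigned node until $K$ nodes are reached. They weigh at most $\alpha(1+\kappa)D+3\kappa$. Together with $\mathcal T[F]$ and an optimal tree for $X$, they form a connected subgraph of weight at most
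$$(1+\kappa)(2-7\kappa+4\kappa^2)+3\kappa\le2-\kappa.$$
This contradicts our assumption, so $F$ and $F'$ have the same type.

*Exchanges.* Consider a step (E1) or (E2) in which the node sets involved are cheap. Let $Y$ consist of the ends of the removed edge, together with the ends of the new edge or with $v$, respectively. A superset of $X\cup Y$ is connected in the old tree exactly if it is connected in the new one. So $F(Y)$ is the same before and after the step, and it contains both sets $F(\emptyset)$. These have the same type by the previous step. Thus a cheap $X$ has a type independent of $\mathcal T$, and cheap sets differing in one node have equal types.

*Purchases.* Let two good purchases differ by one piece. Every set between their node sets is cheap, because a piece weighs at most $3\kappa$ and $\ell$ is non-increasing. By Lemma 4.4, all basic purchases at price $\lambda$ have one type, which we call the type of $\lambda$.

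*Prices.* Let $\lambda_j\to\lambda$, and fix a basic purchase at $\lambda$. By Lemma 4.3 it is also basic at $\lambda_j$ for large $j$. Pass to a subsequence with a common valid tree $\mathcal T$ and a common set $F=F(\emptyset)$. Every set of $\mathcal L(\lambda)$ eventually lies in $\mathcal L(\lambda_j)$. By continuity, $\mathcal T$ is valid at $\lambda$, and $F$ is closed and satisfies (12) at $\lambda$. Since $F$ contains the smallest closed set at $\lambda$, it has the type of $\lambda$. Hence the type is locally constant in $\lambda$, and therefore constant on $[0,\infty)$.

At $\lambda=0$, the empty purchase is basic and $F(\emptyset)=\{r\}$ is small. At $\lambda>\kappa^2$, no paid set $P$ meets $N$, since the growth inside $P$ is at most $\kappa^2|P\cap N|$. So every closed set is large, a contradiction. □

### 4.2 Nodes Close to a Fixed Set

We now remove the bound on the radius, using the following theorem of Byrka et al. [2024]: if $(x,y)$ is $r$-feasible and $y=1$ on a set $W\ni r$, then $\operatorname{St}(W)\le1.9988\,c(x)$. Put $\gamma:=\eta^{3+1/\eta}$.

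**LEMMA 4.6.** *Let $(x,y)$ be $r$-feasible with $c(x)\le C$, where $C>0$, and let $y=1$ on $W\ni r$. Let $N$ be a set of nodes within distance $\gamma C$ of $W$, with $y(N)\ge K$ for an integer $K\ge1$. Then some tree with at least $K$ nodes weighs at most $(2-\kappa/2)C$.*

PROOF. Scale to $C=1$, view the edges as segments, and let $\rho$ be the distance to $W$. The $1/\eta$ regions $\{R<\rho<R/\eta\}$ for $R=\eta^4,\eta^5,\dots,\gamma$ are disjoint. Fix one in which $x$ costs at most $\eta$.

Subdivide the edges where $\rho\in\{2R,R/\eta\}$. Let $c_{\rm in}$ and $c_{\rm out}$ be the costs of $x$ in $\{\rho<R/\eta\}$ and $\{\rho>2R\}$. Then $c_{\rm in}+c_{\rm out}\le1+\eta$.

*Inner part.* Contract $\{\rho\ge R/\eta\}$ into a node $\infty$, which is a new node if this region is empty. Connect $\infty$ to each $w\in W$ by an edge of weight $R/\eta$. All nodes are now within distance $3R/\eta\le\kappa^2\eta$ of $r$.

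Attach $|N|$ leaves to each $w\in W$ by edges of weight 0, with $x=y=1$. Count these leaves along with $N$, and raise $K$ by their number. A tree that meets the new requirement and contains $r$ must contain $W$ and $K$ original nodes of $N$. Theorem 4.1 gives such a tree of weight at most $(2-\kappa)(c_{\rm in}+\eta)\le3$.

Delete $\infty$, and drop the components that have no node with $\rho\le R$. A branch from $\infty$ to such a node weighs at least $R/(2\eta)$. So the resulting forest has $j\le6\eta/R$ components, and this also holds if the tree avoids $\infty$. Link each component to $W$ at cost at most $R$.

*Outer part.* Let $\{\rho\le2R\}$ have $q$ components. For $R<s<2R$, the region $\{\rho\le s\}$ has at least $q$ components, and each one without $r$ receives a unit of flow. Integrating over $s$ gives $(q-1)R\le\eta$.

Contract each of the $q$ components to a terminal. By the theorem of Byrka et al., the terminals lie in a tree of weight at most $(2-\kappa)c_{\rm out}$. We may assume that its leaves are terminals, so the terminal degrees sum to at most $2(q-1)$. Undo the contraction and link each of these edge ends to $W$. The links cost at most $4R(q-1)\le4\eta$.

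*Combination.* The union of both parts has at most $j$ components. Nodes of $W$ in one component of $\{\rho\le2R\}$ are linked by a sequence of nodes of $W$ with consecutive distances at most $4R$. Adding all these links would connect the union, so $j-1$ of them suffice. The total weight is at most
$$(2-\kappa)(1+2\eta)+4\eta+5Rj\le2-\kappa+38\eta\le2-\kappa/2.$$
Discarding incomplete edges and taking a spanning tree completes the proof. □

## 5. POLYHEDRAL COMPARISONS

### 5.1 Generalized Subtour Elimination and Directed Cuts

Arora and Karakostas [2006] guess a few nodes of the optimum to which all its other nodes are close. Lemma 2.3 lets us carry out a similar selection within the analysis of a single polytope.

**THEOREM 5.1.** *There is an absolute constant $t$ such that the following holds.*

(a) *For every connected graph and $1\le k<n$, the polytope $\mathcal P_t$ contains all k-cardinality trees, has an extended formulation of size $n^{O(1)}$ independent of the weights, and satisfies*
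$$\mathcal P_t\subseteq\mathcal P_G=\operatorname{proj}_z(\mathcal P_D).$$

(b) *For every such graph and $k$, and all weights $c\ge0$,*
$$\mathrm{OPT}\le(2-10^{-37})\min\{c\cdot z:(z,y)\in\mathcal P_t\}.$$

(c) *For every $k\ge2$ there is an instance on which GSEC and DCut have integrality gap at least $k$. On this instance the inclusion in (a) is strict.*

PROOF. Part (a) follows from Section 2.

For (c), take a path on $2k$ nodes whose middle edge has weight 1 and whose other edges have weight 0. Then $\mathrm{OPT}=1$. Combine the incidence vectors of the left half and of the whole path with coefficients $1-1/k$ and $1/k$. The result satisfies (1) and costs $1/k$. Strictness then follows from (b).

For (b), we may assume $\mathrm{OPT}=1$. Put
$$t:=\lceil5/(\gamma\eta^2)\rceil,\qquad B:=\frac{1-\eta}{2-\kappa/2}.$$
Starting from any point of $\mathcal P_t$, we run a random process for at most $t$ steps. After $j$ steps it holds a point $(z,y)\in\mathcal P_{t-j}$ and a set $W$, initially empty, on which $y=1$. It stops early if $c\cdot z\ge B$.

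Suppose $c\cdot z<B$. Let $N$ be the set of nodes within distance $\gamma/2$ of $W$, and let $y':=\min\{1,y/(1-\eta)\}$. We claim that $y'(N)<K$. This is clear for $W=\emptyset$. Otherwise take $r\in W$ and the vector $x$ of Lemma 2.1. The pair $(x/(1-\eta),y')$ is $r$-feasible. If $y'(N)\ge K$, then Lemma 4.6 with $C=\max\{1/2,\ c\cdot z/(1-\eta)\}$ gives a tree with at least $K$ nodes and weight below 1. Deleting leaves then contradicts $\mathrm{OPT}=1$.

For $A:=\{v\in N:y_v\ge1-\eta\}$, the claim says that
$$|A|<K\qquad\text{and}\qquad y(N\setminus A)<(1-\eta)(K-|A|).$$
Apply Lemma 2.3 and move to $p^v$ with probability $\mu_v$. This preserves the expected cost and the equations $y_w=1$ for $w\in W$. With probability at least $\eta$ we have $v\notin N$, and in that case we add $v$ to $W$.

The balls of radius $\gamma/4$ around the nodes of $W$ are disjoint. The unit flows of Lemma 2.1 therefore give $c\cdot z\ge(|W|-1)\gamma/4$. Steps are made only when $c\cdot z<1$, so $|W|\le5/\gamma$ throughout.

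The expected number of steps is thus at most $5/(\gamma\eta)$. By Markov's inequality, the process stops early with probability at least $1-\eta$. Hence the initial point costs at least $(1-\eta)B$, and the gap is at most
$$\frac{2-\kappa/2}{(1-\eta)^2}\le2-\frac\kappa{10}=2-10^{-37}.\qquad\square$$

### 5.2 Undirected Cuts

For a root $r$, the UCut polytope consists of all $(z,y)\in[0,1]^{E\cup V}$ with $y(V)=K$ and $z(\delta(S))\ge y_v$ for $v\in S\not\ni r$. Our lifting applies to it as well, but cannot bring its gap below 2.

**THEOREM 5.2.** *For every $n\ge3$ there is an instance on $n$ nodes on which UCut has gap at least $2-2/n$, for every root and after any number of applications of $\mathcal S$.*

PROOF. Take a cycle with unit weights and $k=n-1$, so that $\mathrm{OPT}=n-1$. The point $y=1$, $z=1/2$ is feasible and costs $n/2$. By Lemma 2.2 it survives every application of $\mathcal S$. □

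## 6. CONCLUSION

A polynomial-size lifting reduces the integrality gap of GSEC and DCut from at least $k$ to less than 2 for non-negative edge weights. The same lifting of UCut does not achieve this, so the strict advantage of directed cuts shown by Chimani et al. also appears in the worst-case gap of the lifted formulations.

We have not optimized the constants, and SORT is far too large for computation. It remains open whether a formulation of moderate size has a gap substantially below 2.
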